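\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\noindent UDC 514.772

\begin{center}
{\large\bf A SHARP CUBIC BOUND FOR THE TURN OF SHORTEST PATHS ON THE GRAPH OF A DIFFERENCE OF CONVEX FUNCTIONS OF TWO VARIABLES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We consider $L$-Lipschitz functions on the plane that are differences of two convex $M$-Lipschitz functions, $M\ge1$. For every $L>0$ we construct polyhedral functions of this kind whose graphs carry shortest paths with turn (total curvature) at least $c(L)M^3$. We also prove that every shortest path on every such graph has turn at most $C(L)M^3$. Thus, for fixed $L$, the exponent $3$ is exact.

\medskip
\noindent{\bf Keywords:} difference of convex functions, shortest path, turn of a curve, total curvature, polyhedral surface.

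\section{Introduction}

A.~D.~Aleksandrov \cite{A1,A2} introduced the graphs of differences of convex functions (DC functions) as a class of surfaces that contains smooth, convex and polyhedral graphs, and he began the study of their intrinsic geometry. This paper determines how much a shortest path on such a surface can bend in space.

In one variable the answer is immediate. If $f=f_1-f_2$, where $f_1,f_2$ are convex and $M$-Lipschitz, then the variation $\vee(f';a,b)$ is at most $4M$. So the graph, which is itself a shortest path, turns by at most $4M$.

\medskip
{\bf Definition 1.} {\em Let $R(t)$, $t\in[0,T]$, be a curve in a Euclidean space, parametrized by arc length. Its turn is
$$
O(R)=\sup\sum_i|v_{i+1}-v_i|,\qquad v_i=\frac{R(t_i)-R(t_{i-1})}{t_i-t_{i-1}},
$$
where the supremum is over all partitions of $[0,T]$.}
\medskip

Equivalently, $O(R)=\vee(R';0,T)$, the derivative being taken where it exists. For a smooth curve this is the integral of the curvature.

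Let $f$ be a DC function of two variables with graph $\Gamma_f$, and let $R=(r,f(r))$ be the lift of a plane curve $r$. I.~M.~Prudnikov \cite[Theorem 2]{P} estimates the turn of $R$ by that of its projection:
\begin{equation}\label{prud}
O(R)\le c_3+c_4\,O(r),
\end{equation}
with constants depending on $f$ and its domain. He proposes this inequality, on systems of arcs of boundaries of star-shaped domains, as a criterion for $f$ to be DC. An earlier version of the criterion, with convex curves, was refuted by Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ}. We are concerned only with the estimate (\ref{prud}) for a single arc, and we use no result of \cite{P}.

The estimate says nothing directly about shortest paths of $\Gamma_f$, because the turn of their projections is not known in advance. We ask whether the last term of (\ref{prud}) can be removed for these curves, and how large $c_3$ must then be.

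For convex surfaces the question has a long history, which begins with Liberman \cite{Li}. Usov \cite{U} proved that a geodesic on the graph of a convex $L$-Lipschitz function has total curvature at most $2L$. Berg \cite{B} obtained the same bound for geodesics of the solid region above the graph of any smooth $L$-Lipschitz function; these geodesics may leave the surface. On closed convex surfaces in $\R^3$ the total curvature of a shortest path can exceed $2\pi$ \cite{BKZ}, but Lebedeva and Petrunin \cite{LP} bounded it by an absolute constant. We know of no earlier bound for shortest paths on a general DC graph.

\medskip
{\bf Definition 2.} {\em The class $\mathcal F(L,M)$ consists of the $L$-Lipschitz functions $f:\R^2\to\R$ of the form $f=f_1-f_2$, where $f_1,f_2$ are convex and $M$-Lipschitz.}

\medskip
{\bf Theorem 1.} {\em For every $L>0$ there is $c(L)>0$ with the following property. For every $M\ge1$ there are a piecewise linear function $f\in\mathcal F(L,M)$ with finitely many faces and two points of $\Gamma_f$ such that every shortest path $R$ joining them on $\Gamma_f$ satisfies}
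$$
O(R)\ge c(L)M^3 .
$$

{\bf Theorem 2.} {\em For every $L>0$ there is $C(L)$ such that, for $M\ge1$ and $f\in\mathcal F(L,M)$, every shortest path $R$ on $\Gamma_f$ satisfies}
$$
O(R)\le C(L)M^3 .
$$

{\bf Remark 1.} So, for shortest paths and $f\in\mathcal F(L,M)$, inequality (\ref{prud}) holds with $c_4=0$, and the best $c_3$ has order $M^3$ for fixed $L$. The corresponding order is $M$ in one variable and $1$ for convex $f$.

\medskip
{\bf Remark 2.} For smooth $f_1,f_2$, the geodesic equation and one integration by parts (see (\ref{start}) below) give $O(R)\le 4M+2M\,O(R)$. This bounds the turn only when $M<1/2$.
\medskip

The example of Theorem 1 is a corrugated band with about $M$ parallel ridges, through which a flat road is cut. The road enters the band with slope about $1/M$. It steepens so gradually that a shortest path has to keep returning to it. In the middle of the band the slope is $1$ and the road is interrupted, so the path must climb over about $M$ ridges. Repeating the crossing raises the Lipschitz constants of the convex components by only about $1/M$. Hence there is room for $M^2$ crossings.

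For Theorem 2 we replace each partial derivative of $f_1+f_2$ by a step function, which jumps along about $M$ curves of turn $O(M)$. We estimate the angles at which a shortest path crosses these curves by the Gauss--Bonnet formula. The main step is to show that each point of the surface is counted only $O(M)$ times. The integral of the absolute Gaussian curvature is $O(M^2)$, which gives the result.

Two of the devices have known sources. Differences of partial conjugates were used by Zaj\'{\i}\v{c}ek \cite{Z} to cover the singular set of a convex function by DC surfaces. The Gauss--Bonnet formula is applied in \cite{LP} to digons between a geodesic and an auxiliary curve.

\section{Proof of Theorem 1}

\begin{center}{\bf DESCRIPTION OF THE CONSTRUCTION}\end{center}

Put $\lambda=\min\{L,1\}/3$. Let $\eta\in(0,1/10)$ be a small number, to be chosen depending only on $L$, and put
$$
q=1+\eta,\qquad e_j=(2/q)^j .
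$$
Fix $j_0\ge1$ with $e_{j_0}\ge1/\eta$. Let $J\ge j_0+2$ be any integer such that $m=q^J\ge2\eta^{-3}$. In this section the constants $C$ depend only on $L$, and the constants $C_\eta$ only on $L$ and $\eta$.

\medskip
1. {\em The corrugation.} Put
$$
B_0=[-1,1],\qquad B_j=\{y:2^{j-1}\le|y|\le2^j\}\quad(1\le j\le J),
$$
and $m_j=\lceil mq^{-j/2}\rceil$ for $0\le j\le J$. Note that $m_j\ge\sqrt m\ge1/\eta$. Divide each component of $B_j$ into $m_j$ equal intervals. Let $b(y)$ be the distance from $y$ to the set of all their endpoints. Then $|b'|=1$ outside a finite subset of $\R$, and $b\le2^{j-2}/m_j$ on $B_j$ for $j\ge1$.

\medskip
2. {\em The road.} Let $X$ be the odd continuous function with $X'=q^j$ inside $B_j$ and $X'=q^J$ for $|y|>2^J$. Let $Y$ be its inverse. Put
$$
g_0(x,y)=\min\Big\{b(y),\ \frac{|x-X(y)|}{\eta q^jm_j}\Big\}\qquad(y\in B_j,\ 1\le j\le J),
$$
and $g_0(x,y)=b(y)$ for all other $y$. This function is continuous, because $b(\pm2^j)=0$. It satisfies
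\begin{equation}\label{grad}
|\partial_yg_0|\le1,\qquad |\partial_xg_0|\le\frac1{\eta m},\qquad |\partial_xg_0|\le q^{-j}\ \text{ for }y\in B_j .
\end{equation}
Put $y_*=3\cdot2^{J-2}$ and $W=X(y_*)$, and define the closed corridor
$$
U=\{(x,y):|x|\le W,\ |y-Y(x)|\le\eta|y|\}.
$$
Suppose that $y\in B_j$ and $g_0(x,y)\ne b(y)$. Then $|x-X(y)|<\eta q^j2^{j-2}$. Since $X'\ge q^{j-1}$ within distance $2^{j-2}$ of $y$, we get $|y-Y(x)|\le\eta q2^{j-2}\le\eta|y|$. Therefore
\begin{equation}\label{off}
g_0(x,y)=b(y)\qquad\text{if }|x|\le W\text{ and }(x,y)\notin U .
\end{equation}

3. {\em The ramps at the ends.} Put $w=\eta^3m2^J$, $W'=W+w$ and
$$
g=g_0+\min\Big\{\frac{2^J}{w}(x-W)_+,\,|y-y_*|\Big\}+\min\Big\{\frac{2^J}{w}(-x-W)_+,\,|y+y_*|\Big\}.
$$
Then $g=g_0$ for $|x|\le W$. Also $|\partial_xg|\le1$ and $|\partial_yg|\le2$, so $\lambda g$ is $L$-Lipschitz.

\medskip
{\bf Lemma 1.} {\em We have $g=g_1-g_2$, where $g_1,g_2$ are convex and piecewise linear, $|\partial_xg_i|\le C_\eta/m$ and $|\partial_yg_i|\le C_\eta m$.}

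\medskip
{\bf Proof.} For a component $I$ of $B_j$, let $b_I$ equal $b$ on $I$ and $0$ elsewhere. Then $b_I=b_I^+-b_I^-$, where $b_I^\pm$ are convex, piecewise linear, $2m_j$-Lipschitz functions of $y$. For $j\ge1$ let $X_I$ be the affine extension of $X|_I$, and put $k_I=|x-X_I(y)|/(\eta q^jm_j)$. This function is convex, with $|\partial_yk_I|\le1$ and $|\partial_xk_I|\le q^{-j/2}/(\eta m)$.

The function $g_0$ is the sum of $b_{B_0}$, of $(|y|-2^J)_+$, and of the functions
$$
\min\{b_I,k_I\}=(b_I^++k_I)-\max\{b_I^+,\,b_I^-+k_I\}.
$$
Since $m_j\le2mq^{-j/2}$, summing two geometric series gives the required bounds for $g_0$. Each ramp has the form $\min\{\alpha,\beta\}=(\alpha+\beta)-\max\{\alpha,\beta\}$. Here $\alpha(x)$ and $\beta(y)$ are convex, with Lipschitz constants $\eta^{-3}/m$ and $1$. $\Box$
\medskip

Let $\Sigma$ be the graph $z=\lambda g(x,y)$ over the strip $|x|\le W'$. We identify points of $\Sigma$ with their projections. A {\em passage} is a rectifiable curve on $\Sigma$ from the line $x=-W'$ to the line $x=W'$. The {\em excess} of an arc is its length minus the increment of $x$ along it. The excess is nonnegative and additive.

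Along the road $x=X(y)$, the excess per unit of $y$ is at most $1$ for $|y|<1$. For $1<|y|<y_*$ we have $z=0$, and the excess per unit of $y$ equals $\varphi(X'(y))$, where
$$
\varphi(t)=\sqrt{1+t^2}-t .
$$
For $t>0$ the function $\varphi$ decreases, while $t\varphi(t)$ increases and is less than $1$.

\medskip
{\bf Lemma 2.} {\em If $\eta$ is small enough, then a shortest passage exists, and all points of a shortest passage with $x=\pm W$ belong to $U$.}

\medskip
{\bf Proof.} Take the road for $|y|\le y_*$ and continue it along the lines $y=\pm y_*$. By (\ref{grad}), this passage has excess at most
$$
2+\sum_{j=1}^Je_j+2w/m^2\le Ce_J=C2^J/m .
$$
Consider any passage that is not longer than this one. Let $P$ be one of its points with $x=W$, and let $P'$ be its terminal point. Their distance in space is at most $w+Ce_J$, and their abscissas differ by $w$. Hence their coordinates $y$ and $z$ differ by at most
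$$
\sqrt{2Cwe_J+C^2e_J^2}\le C\eta^{3/2}2^J .
$$
By (\ref{grad}), $|g_0(P')-g_0(P)|\le C\eta^{3/2}2^J+\eta^22^J$. On the other hand,
$$
\frac{z(P')-z(P)}{\lambda}=g_0(P')-g_0(P)+\min\{2^J,|y(P')-y_*|\}.
$$
For small $\eta$ it follows that $y(P')$, and therefore $y(P)$, lies within $C\eta^{3/2}2^J$ of $y_*=Y(W)$. So $P\in U$ if $\eta$ is small. The same argument applies at the other end. In particular, all the passages considered lie in a bounded set, and a shortest one exists by the Arzel\`a--Ascoli theorem. $\Box$

\medskip
{\bf Lemma 3.} {\em Let $\eta$ be small enough. Let $P_i=(x_i,y_i)\in U$, $i=1,2$, and put $\rho=\max\{|y_1|,|y_2|\}$. Suppose that $\rho\ge2^{j_0}$ and $y_2-y_1\ge\rho/2$. Then no arc from $P_1$ to $P_2$ that lies in $|x|\le W$ and has its interior outside $U$ is a shortest path on $\Sigma$.}

\medskip
{\bf Proof.} Put $\Delta=y_2-y_1$ and $s_i=Y(x_i)$, and define $j$ by $2^{j-1}<\rho\le2^j$. Then $j_0\le j\le J$ and
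$$
2^{j-2}\le\Delta\le2^{j+1},\qquad 2\eta\rho<s_2-s_1\le(1+4\eta)\Delta .
$$
Since $X'\le q^{j+1}$ on $[s_1,s_2]$, we have $x_2-x_1\le t\Delta$ with $t=q^{j+5}$.

By (\ref{off}), $|z'|=\lambda|y'|$ almost everywhere on the given arc. Its length is thus at least $\sqrt{(x_2-x_1)^2+(1+\lambda^2)\Delta^2}$, and its excess is at least
$$
\Delta\big(\sqrt{t^2+1+\lambda^2}-t\big)\ge\Delta\Big(\varphi(t)+\frac{\lambda^2}{4t}\Big).
$$
As $\varphi(t)\ge q^{-5}\varphi(q^j)$ and $q^5<2$, the excess is at least
\begin{equation}\label{low}
\Delta\varphi(q^j)+\Big(\frac{\lambda^2}{32}-10\eta\Big)e_j .
\end{equation}

We compare the arc with the lift of the curve
$$
x=X(s),\quad y=s+\xi(s),\qquad s_1\le s\le s_2 .
$$
Here $\xi(s_i)=y_i-s_i$. On the interval of length $|y_i-s_i|$ adjacent to $s_i$, the function $\xi$ goes linearly to zero. It vanishes between these two intervals, which are disjoint because their total length is at most $2\eta\rho$.

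Let $y_i\in B_k$, $k\le j$. On the interval adjacent to $s_i$, both $s$ and $y$ stay within $2\eta|y_i|$ of $y_i$. There $q^{k-1}\le X'(s)\le q^{k+1}$ and $|\partial_xg_0|\le q^{1-k}$, so $|dy/ds|+|dz/ds|\le C$. This interval therefore contributes at most $Cq^{-k}\eta|y_i|\le C\eta e_j$ to the excess.

The rest of the curve follows the road. We have $\varphi(q^k)\le q^{j-k}\varphi(q^j)$ for $k\le j$, and $\varphi(q^k)\le\varphi(q^j)$ for $k>j$. So this part contributes at most
$$
2+\varphi(q^j)\Big(s_2-s_1+\sum_{k=1}^j2^k(q^{j-k}-1)\Big).
$$
Now $\sum_{i\ge0}2^{-i}(q^i-1)=2\eta/(1-\eta)$ and $2\le2\eta e_j$. The total excess of the comparison curve is thus at most $\Delta\varphi(q^j)+C\eta e_j$. For small $\eta$ this is less than (\ref{low}). $\Box$
\medskip

From now on $\eta=\eta(L)$ is fixed so that Lemmas 2 and 3 hold.

\medskip
{\bf Lemma 4.} {\em Every shortest passage has turn at least $cm$, where $c=c(L)>0$.}

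\medskip
{\bf Proof.} Take a subarc $\sigma$ that runs from $x=-W$ to $x=W$ inside $|x|\le W$. By Lemma 2 its ends lie in $U$. The first end has $y<-2^{j_0}$ and the second has $y>2^{j_0}$.

The arc $\sigma$ contains a point of $U$ with $1\le y\le2^{j_0}$. Otherwise, let $P_2$ be its first point in $U\cap\{y\ge2^{j_0}\}$, and let $P_1$ be its last point before $P_2$ in $U\cap\{y\le1\}$. The subarc between them contradicts Lemma 3. In the same way, $\sigma$ contains a point of $U$ with $-2^{j_0}\le y\le-1$.

The coordinates of these two points are bounded independently of $J$. Comparison with the lift of the segment joining them shows that the subarc between them has length at most some $\ell_0=\ell_0(L)$.

This subarc crosses the band $|y|\le1$, where $z=\lambda b(y)$. So it contains, in order, points $Q_0,\dots,Q_{2m_0}$ whose heights are alternately $0$ and $\lambda/m_0$. Let $\ell_i$ be the length of the arc from $Q_{2i-2}$ to $Q_{2i}$. The difference quotients of $z$ on its two parts differ by at least $\lambda/(m_0\ell_i)$. Since $\sum\ell_i\le\ell_0$, the turn is at least
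$$
\frac{\lambda}{m_0}\sum_{i=1}^{m_0}\frac1{\ell_i}\ge\frac{\lambda m_0}{\ell_0}\ge\frac{\lambda m}{\ell_0}.\qquad\Box
$$

We now join $N=\lceil m^2\rceil$ mirror copies of $\Sigma$. Put $a_k=2kW'$, $0\le k\le N$. Let $\chi$ be the continuous function that equals $-W'$ for $x\le0$, has slopes $1,-1,1,\dots$ on the successive intervals $[a_{k-1},a_k]$, and is constant for $x\ge a_N$. Define
$$
f(x,y)=\lambda g(\chi(x),y).
$$
This function is $L$-Lipschitz and piecewise linear, with finitely many faces. With $\beta=C_\eta/m$ from Lemma 1, we have $f=f_1-f_2$, where
$$
f_i(x,y)=\lambda g_i(\chi(x),y)+\lambda\beta\sum_{k=0}^N|x-a_k| .
$$

The $f_i$ are locally convex away from the lines $x=a_k$. They are also convex near these lines. Indeed, the functions $g_i(\pm(W'-t),y)+\beta t$ are convex in $(t,y)$ and nondecreasing in $t$. They stay convex when $t$ is replaced by $|x-a_k|$, $(x-a_0)_+$ or $(a_N-x)_+$. So the $f_i$ are convex on $\R^2$. Their Lipschitz constants are at most $C_\eta m+(N+2)\beta\le C_*m$, with $C_*=C_*(L)$.

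Let $\ell_*$ be the length of a shortest passage. Its mirror copies form a curve of length $N\ell_*$ from a point $P$ on $x=0$ to a point $P'$ on $x=a_N$. Every curve on $\Gamma_f$ from $P$ to $P'$ contains $N$ nonoverlapping arcs that are copies of passages. In a shortest path all of them must therefore be shortest passages. By Lemma 4, its turn is at least $Ncm\ge cm^3$.

For $M\ge M_0(L)$ we choose $J$ with $C_*q^J\le M<C_*q^{J+1}$. For $1\le M<M_0(L)$ it suffices to take $f=\lambda|x|$ and the points above $(\pm1,0)$, and to decrease $c(L)$. Theorem 1 is proved. $\Box$

\section{Proof of Theorem 2}

We first treat smooth surfaces in $\R^4$. The extra coordinate will let us approximate a prescribed shortest path at the end of the proof.

Let $F:\R^2\to\R^2$ be smooth and $L$-Lipschitz. Let $S\subset\R^4$ be its graph, $d$ its intrinsic distance and $K$ its Gaussian curvature. A bar denotes projection to the $(x,y)$-plane. With $A=\sqrt{1+L^2}$,
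$$
|\bar p-\bar p'|\le|p-p'|\le d(p,p')\le A|\bar p-\bar p'|\qquad(p,p'\in S).
$$
For a plane set $Q$, let $\omega(Q)$ be the integral of $|K|$ over the part of $S$ above $Q$. Shortest paths are parametrized by arc length. The constants $C$ depend only on $L$.

The first lemma confines a digon to a square that has the two vertices of the digon as opposite corners. It is important that the square does not extend beyond these vertices.

\medskip
{\bf Lemma 5.} {\em The following holds for every sufficiently small $\varepsilon>0$, depending only on $L$. Let $\Lambda$ be a smooth regular arc on $S$ with ends $p\ne p'$. Let $Q$ be the closed square with diagonal $\bar p\bar p'$, and suppose that
$$
\nu=O(\Lambda)+\omega(Q)\le\varepsilon .
$$
Let $\gamma$ be a shortest path from $p$ to $p'$ that meets $\Lambda$ only at its ends, and transversally there. Then $\gamma\cup\Lambda$ bounds a disc above $Q$, and the sum of the two interior angles of this disc is at most $\nu$.}

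\medskip
{\bf Proof.} Assume that $p=0$ and put $e=p'/|p'|$. Parametrize $\Lambda$ by arc length $s\in[0,\ell]$. Any two of its tangent vectors make an angle at most $\varepsilon$, so each of them makes an angle at most $\varepsilon$ with $e$. Thus
\begin{equation}\label{straight}
\langle\Lambda',e\rangle\ge\cos\varepsilon,\qquad|\Lambda'-e|\le\varepsilon,\qquad|\bar e|\ge1/A .
\end{equation}
Put $\rho(s)=\min\{s,\ell-s\}$. By (\ref{straight}), for small $\varepsilon$ the point $\bar\Lambda(s)$ lies in $Q$ at distance at least $\rho(s)/(2A)$ from its boundary. In particular, the simple arc $\bar\Lambda$ divides the interior of $Q$ into two parts.

Put $a=1/(8A)$ and $h(z)=d(z,\Lambda)$ for $z\in S$. Call a point $z\ne p,p'$ {\em near} if
$$
h(z)\le a\min\{d(z,p),d(z,p')\}.
$$
Call a shortest path from $z$ to the set $\Lambda$ a {\em perpendicular}. If $z$ is near and $\Lambda(s)$ is the foot of a perpendicular, then $h(z)\le a(\rho(s)+h(z))$, so $h(z)\le\rho(s)/(4A)$. Hence $0<s<\ell$, and the perpendicular lies above the interior of $Q$ and is orthogonal to $\Lambda$.

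\smallskip
{\em Step 1. Let $\sigma$ be a shortest path that consists of near points and does not meet $\Lambda$. Let $n$ denote the unit tangent at $\sigma(t)$ of a perpendicular, directed away from $\Lambda$. Then any two of the numbers $\langle\sigma'(t),n\rangle$ differ by at most $\varepsilon$.}

Take perpendiculars at $\sigma(t_1)$ and $\sigma(t_2)$, with tangents $n_1,n_2$. They reach $\Lambda$ from the same side. Since shortest paths on a smooth surface do not branch, there are two possibilities.

In the first, one perpendicular contains the other and the arc $\sigma[t_1,t_2]$. Then the two numbers are equal.

In the second, the perpendiculars, the arc $\sigma[t_1,t_2]$ and an arc of $\Lambda$ form a simple closed curve. It bounds a disc above $Q$. Transport $n_1$ in parallel down the first perpendicular, along $\Lambda$, and up the second perpendicular. The result makes an angle at most $O(\Lambda)$ with $n_2$. By the Gauss--Bonnet formula, it makes an angle at most $\omega(Q)$ with the transport of $n_1$ along $\sigma$. Since $\sigma'$ is parallel along $\sigma$, the claim follows.

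By the first variation formula, $(h\circ\sigma)'(t)=\langle\sigma'(t),n\rangle$ wherever the Lipschitz function $h\circ\sigma$ is differentiable.

\smallskip
{\em Step 2. Let a perpendicular from $z$ have length $h_0$ and foot $\Lambda(s)$, $0<s<\ell$. Put $\Delta=a\rho(s)/5$ and suppose that $h_0\le\Delta/4$. Then}
\begin{equation}\label{excess}
d(z,\Lambda(s\pm\Delta))\le\Delta+2\varepsilon h_0+2h_0^2/\Delta .
\end{equation}

Let $z_v$ be the point of the perpendicular at distance $v$ from the foot, and put $D(v)=d(z_v,\Lambda(s\pm\Delta))$. Then $D(0)\le\Delta$ and $\Delta/2\le D(v)\le2\Delta$. A shortest path $\sigma$ from $z_v$ to $\Lambda(s\pm\Delta)$ stays within $3\Delta$ of $\Lambda(s)$. All such points are near, because $3\Delta\le a(\rho(s)\cos\varepsilon-3\Delta)$.

Let $v\in(0,h_0)$ be a point of differentiability of $D$. Then $\theta=D'(v)=-\langle\sigma'(0),n\rangle$. Suppose that $\theta>2\varepsilon$. By Step 1, $(h\circ\sigma)'\le-(\theta-\varepsilon)$ until $\sigma$ first meets $\Lambda$.

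If this meeting came before the end of $\sigma$, then $\sigma$ would cross $\Lambda$ at an angle whose sine is at least $\theta-\varepsilon$. Step 1 would then give $(h\circ\sigma)'\ge\theta-2\varepsilon>0$ up to the next meeting, which is impossible. So the first meeting is the end of $\sigma$, and $v\ge(\theta-\varepsilon)D(v)$.

In all cases $D'(v)\le2\varepsilon+2h_0/\Delta$. Integration gives (\ref{excess}).

\smallskip
{\em Step 3. All interior points of $\gamma$ are near.}

Let $T\le\ell$ be the length of $\gamma$. Since $|p'|\ge\ell\cos\varepsilon$,
$$
\int_0^T|\gamma'-e|^2\,dt=2(T-|p'|)\le\varepsilon^2T .
$$
Hence $|\gamma(t)-te|\le\varepsilon T$, and
\begin{equation}\label{thin}
h(\gamma(t))\le A|\gamma(t)-\Lambda(t)|\le2A\varepsilon T .
\end{equation}
So $\gamma(t)$ is near whenever $\min\{t,T-t\}\ge16A^2\varepsilon T$.

Let $t_0$ be the infimum of the $t>0$ for which $\gamma[t,3T/4]$ consists of near points. Then $t_0\le16A^2\varepsilon T<T/4$. By (\ref{thin}), the mean of $(h\circ\gamma)'$ over $[T/4,3T/4]$ is at most $4A\varepsilon$ in absolute value. By Step 1,
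\begin{equation}\label{parallel}
|(h\circ\gamma)'|\le5A\varepsilon\quad\text{almost everywhere on }(t_0,3T/4).
\end{equation}

Suppose that $t_0>0$. A homothety preserves all the hypotheses, so we may assume that $t_0=1$. Then $h(\gamma(1))=a$ and $T\ge1/(16A^2\varepsilon)$. Fix a number $N\ge40/a$, depending only on $L$. Take $\varepsilon$ so small that $T\ge4N$ and $5A\varepsilon N\le1/2$.

By (\ref{parallel}), the point $z=\gamma(N)$ has $h(z)\le1$. The foot $\Lambda(s)$ of a perpendicular from $z$ satisfies $N-1\le s\le(N+1)/\cos\varepsilon$. So $N/2\le s\le2N\le\ell/2$, and $\Delta=as/5\ge aN/10\ge4$. Applying (\ref{excess}) with both signs, we get
$$
d(p,z)+d(z,\Lambda(s+\Delta))\le s+\Delta+4\varepsilon+4/\Delta .
$$
Since $d(p,z)=1+d(\gamma(1),z)$, the left side is at least
$$
1+\langle\Lambda(s+\Delta)-\gamma(1),e\rangle\ge1-\langle\gamma(1),e\rangle+(s+\Delta)\cos\varepsilon .
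$$
As $|\gamma(1)|\le1$, we obtain
$$
\tfrac12|\gamma(1)-e|^2\le1-\langle\gamma(1),e\rangle\le\frac{40}{aN}+4\varepsilon+2N\varepsilon^2 .
$$
But $a=h(\gamma(1))\le A(|\gamma(1)-e|+\varepsilon)$. This is a contradiction if $N$ is chosen large and then $\varepsilon$ small. So $t_0=0$. The same argument applies at $p'$.

\smallskip
Thus the simple closed curve $\gamma\cup\Lambda$ lies above $Q$, and so does the disc that it bounds. By the Gauss--Bonnet formula, the sum of the two interior angles equals the integral of $K$ over the disc plus the integral of the signed geodesic curvature of $\Lambda$. This is at most $\nu$. $\Box$
\medskip

Now suppose, in addition, that $M\ge1$ and that $u$ is a smooth convex function with
\begin{equation}\label{control}
|\nabla u|\le M,\qquad|D^2F(\xi,\xi)|\le D^2u(\xi,\xi)\quad\text{for all }\xi\in\R^2
\end{equation}
at every point of the plane. Put $\delta=1/8$.

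\medskip
{\bf Lemma 6.} {\em Let $r$ be a compact smooth regular plane arc. There are numbers $c_k=c_0+k\delta$ and smooth functions $Z_k:\R\to\R$, $k\in\mathbb Z$, with $Z_k(x)$ increasing strictly from $-\infty$ to $+\infty$ in $k$, such that:

(a) The arc $r$ meets at most $CM$ of the graphs $y=Z_k(x)$. It meets them transversally and not at its ends. At its points with $Z_{k-1}(x)\le y\le Z_k(x)$ we have $|u_y-c_k|\le2\delta$.

(b) The lift $\Lambda_k$ of the graph of $Z_k$ to $S$ has turn at most $CM$.

(c) For every $y_0\in\R$,}
$$
\sum_k\ \sum_{x:\,Z_k(x)=y_0}|Z_k'(x)|\le2M/\delta .
$$

{\bf Proof.} Put $v=u+\kappa y^2/2$, where $\kappa>0$ is so small that $\kappa|y|\le\delta$ on $r$. For each $x$, the map $v_y(x,\cdot)$ is an increasing diffeomorphism of $\R$. Let $Y(x,\cdot)$ be its inverse. The function
$$
V_c(x)=\min_y\,(v(x,y)-cy)=v(x,Y(x,c))-cY(x,c)
$$
is smooth and convex in $x$. Moreover $|V_c'|\le M$ and $\partial_cV_c=-Y$. Put
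$$
Z(x,c)=\frac{V_c(x)-V_{c+\delta}(x)}{\delta}=\frac1\delta\int_c^{c+\delta}Y(x,t)\,dt .
$$
Then $\partial_cZ>0$, and the equation $Z(x,H)=y$ defines a smooth function $H(x,y)$ on the plane, with
\begin{equation}\label{H}
H<v_y<H+\delta .
\end{equation}
By Sard's theorem we can choose $c_0$ so that no $c_k$ is a critical value or an end value of $H\circ r$. Put $Z_k=Z(\cdot,c_k)$. Statement (a) follows from (\ref{H}), since $r$ can meet the $k$th graph only if $|c_k|\le M+2\delta$.

For (b), note that $|Z_k'|\le2M/\delta$ and $\int|Z_k''|\le4M/\delta$. Put $\xi=(1,Z_k')$ and $G(x)=v(x,Z_k(x))-c_kZ_k(x)$. Then
$$
G'=u_x+(v_y-c_k)Z_k',\qquad G''=D^2v(\xi,\xi)+(v_y-c_k)Z_k'' .
$$
By (\ref{H}), $|G'|\le3M$, and therefore
$$
\int D^2u(\xi,\xi)\,dx\le\int D^2v(\xi,\xi)\,dx\le6M+4M .
$$
In the parameter $x$ we have $|\Lambda_k'|\ge1$ and $|\Lambda_k''|\le A|Z_k''|+D^2u(\xi,\xi)$. This proves (b).

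For (c), consider the function $x\mapsto\max_k\,(c_ky_0+V_{c_k}(x))$. The term with index $k+1$ exceeds the term with index $k$ by $\delta(y_0-Z_k(x))$. So the maximum is attained, and its derivative jumps by $\delta|Z_k'(x)|$ at each point where $Z_k(x)=y_0$. This function is convex and $M$-Lipschitz, so the jumps sum to at most $2M$. $\Box$

\medskip
{\bf Lemma 7.} {\em Under condition (\ref{control}), every shortest path $\gamma$ on $S$ satisfies}
\begin{equation}\label{refined}
O(\gamma)\le CM\big(M+\omega(\R^2)\big),\qquad\text{and}\qquad\omega(\R^2)\le2\pi M^2 .
\end{equation}

{\bf Proof.} The second fundamental form of $S$ is the normal component of $(0,D^2F)$. In the coordinates $x,y$, its component $B$ along any unit normal satisfies $-D^2u\le B\le D^2u$. Hence $|\det B|\le\det D^2u$. There are two normal directions, and the determinant of the first fundamental form is at least $1$. So the Gauss equation gives $\omega(\R^2)\le2\int\det D^2u$. The last integral is the area of the image of $\nabla u$, which is at most $\pi M^2$.

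Write $\bar\gamma(t)=r(t)=(x(t),y(t))$. Since $\gamma$ is a geodesic, $|\gamma''|\le D^2u(r',r')$. Therefore
\begin{equation}\label{start}
O(\gamma)\le I_x+I_y,\qquad I_x=\int x'\,d(u_x\circ r),\quad I_y=\int y'\,d(u_y\circ r).
\end{equation}

Apply Lemma 6 to $r$. Let $c(t)$ be the step function equal to $c_k$ when $r(t)$ lies between the graphs of $Z_{k-1}$ and $Z_k$. Then $|u_y\circ r-c|\le2\delta$, and integration by parts gives
\begin{equation}\label{Iy}
I_y\le2\delta\,(2+O(\gamma))+\delta\sum_k\sum_{p\in\gamma\cap\Lambda_k}\operatorname{sgn}(p)\,y'(p).
\end{equation}
Here $\operatorname{sgn}(p)$ is $1$ if $r$ crosses the graph of $Z_k$ from below to above, and $-1$ otherwise. The sum is finite.

For each $k$, order the points of $\gamma\cap\Lambda_k$ along $\Lambda_k$. Pair the first with the second, the third with the fourth, and so on. The unpaired points contribute at most $CM$ in total.

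For a pair $p,p'$, let $\Lambda$ be the arc of $\Lambda_k$ between them, and define $Q$ and $\nu$ as in Lemma 5. The subarc of $\gamma$ between $p$ and $p'$ is a shortest path that meets $\Lambda$ only at its ends. Suppose that $\nu\le\varepsilon$. The disc of Lemma 5 adjoins $\Lambda$ on one side, and both its angles are small. Hence the subarc leaves $\Lambda$ to this side and returns from this side, so $\operatorname{sgn}(p)=-\operatorname{sgn}(p')$. Also $|\gamma'(p)-\gamma'(p')|\le\nu+O(\Lambda)\le2\nu$.

So a pair with $\nu\le\varepsilon$ contributes at most $2\nu$ to the double sum, and any pair contributes at most $2$. Call a pair {\em straight} if $O(\Lambda)\le\varepsilon$. The double sum is then at most
\begin{equation}\label{pairs}
CM+C\sum_{\text{all pairs}}O(\Lambda)+C\sum_{\text{straight pairs}}\omega(Q).
\end{equation}
The first sum is at most $CM^2$, by Lemma 6(a),(b).

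We claim that each point of the plane is interior to at most $CM$ of the squares in the second sum. Let $(\Delta x,\Delta y)=\bar p'-\bar p$.

If $|\Delta y|\le|\Delta x|$, then $Q$ lies in the vertical strip between $\bar p$ and $\bar p'$. For fixed $k$ these strips are disjoint. By Lemma 6(a), a point lies in at most $CM$ such squares.

If $|\Delta y|>|\Delta x|$, then $Q$ lies in the horizontal strip between $\bar p$ and $\bar p'$. By (\ref{straight}), $|Z_k'|\ge1/2$ along $\bar\Lambda$ when $\varepsilon$ is small. The horizontal line through a point of $Q$ meets $\bar\Lambda$, and the arcs of different pairs are disjoint. By Lemma 6(c), a point lies in at most $4M/\delta$ such squares.

The claim follows, and the second sum in (\ref{pairs}) is at most $CM\omega(\R^2)$. Interchanging $x$ and $y$ gives the same estimate for $I_x$. By (\ref{start}) and (\ref{Iy}),
$$
O(\gamma)\le4\delta\,(2+O(\gamma))+CM\big(M+\omega(\R^2)\big).
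$$
Since $4\delta=1/2$ and the smooth curve $\gamma$ has finite turn, the lemma is proved. $\Box$
\medskip

We turn to the general case. Let $f=f_1-f_2\in\mathcal F(L,M)$, and let $R(t)=(r(t),f(r(t)))$, $t\in[0,T]$, be a shortest path.

Choose a smooth function $\psi\ge0$ on the plane whose zero set is exactly $r([0,T])$ and which equals $e^{-x^2-y^2}$ outside a bounded set. Put $u_0=\sqrt{1+x^2+y^2}$. After multiplying $\psi$ by a small positive constant, we have $|\nabla\psi|\le1$ and $-D^2u_0\le D^2\psi\le D^2u_0$.

Let $f_{i,n}$ be the convolutions of $f_i$ with nonnegative smooth mollifiers whose supports shrink to the origin. Put
$$
F_n=(f_{1,n}-f_{2,n},\ \psi),\qquad u_n=f_{1,n}+f_{2,n}+u_0 .
$$
Then $F_n$ is $(L+1)$-Lipschitz, and (\ref{control}) holds with $3M$ in place of $M$. Let $\gamma_n$ be a shortest path on the graph of $F_n$ between the points above $r(0)$ and $r(T)$, and let $T_n$ be its length. By Lemma 7, $O(\gamma_n)\le CM^3$.

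For almost every $t$, the maps $r$ and $f_i\circ r$ are differentiable at $t$. If $\zeta$ is a subgradient of $f_i$ at $r(t)$, then $f_i\circ r-\langle\zeta,r\rangle$ has a minimum at $t$. Hence $(f_i\circ r)'(t)=\langle\zeta,r'(t)\rangle$. Every limit point of $\nabla f_{i,n}(r(t))$ is such a subgradient, so $(f_{i,n}\circ r)'\to(f_i\circ r)'$ almost everywhere. By dominated convergence, the length of the lift of $r$ to the graph of $F_n$ tends to $T$. Thus $\limsup T_n\le T$.

Reparametrize $\gamma_n$ with constant speed on $[0,T]$. A subsequence converges uniformly to a $1$-Lipschitz curve on the graph of $(f,\psi)$. The first three coordinates of the limit form a curve $\tilde R$ on $\Gamma_f$ from $R(0)$ to $R(T)$, whose length must be at least $T$. So $\tilde R$ has unit speed, and the fourth coordinate is constant and equal to $0$.

By the choice of $\psi$, the curve $\tilde R$ lies in the arc $R([0,T])$. Since $R$ is a shortest path, $R^{-1}\circ\tilde R$ is a $1$-Lipschitz map of $[0,T]$ that fixes both ends. Hence $\tilde R=R$. Passing to the limit in each sum of Definition 1, we obtain $O(R)\le CM^3$. Theorem 2 is proved. $\Box$

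\section{Geometric interpretation of Theorems 1 and 2}

Estimate (\ref{refined}) shows where the exponent $3$ comes from. The integral of the absolute Gaussian curvature is at most of order $M^2$, and each unit of it accounts for a turn of order at most $M$. In the example of Section 2, these two factors correspond to the number of copies of $\Sigma$ and to the turn in each copy.

Theorem 2 also has a local form, which needs no global Lipschitz condition.

\medskip
{\bf Corollary 1.} {\em Let $f$ be a difference of convex functions on an open convex set $D\subset\R^2$. Let $R:[0,T]\to\Gamma_f$ be a locally shortest curve, parametrized by arc length. Then $O(R)<\infty$. Consequently, the coordinates of $R$ are DC functions of the arc length.}

\medskip
{\bf Proof.} Fix $t\in[0,T]$. On a small disc about $r(t)$, the convex components of $f$ agree with Lipschitz convex functions on $\R^2$. Let $\tilde f$ be the difference of these extensions. A sufficiently short arc of $R$ about $t$ is a shortest path on $\Gamma_f$. It is also a shortest path on $\Gamma_{\tilde f}$, because a shorter curve with the same ends would stay above the disc. By Theorem 2, $R'$ has finite variation near $t$. Compactness of $[0,T]$ completes the proof. $\Box$
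\medskip

The two theorems can also be read as a necessary condition for a DC representation, of the same kind as the corollaries in \cite{P}. The test curves are now supplied by the metric of the graph.

\medskip
{\bf Corollary 2.} {\em Let $f:\R^2\to\R$ be $L$-Lipschitz, and let $R$ be a shortest path on $\Gamma_f$. Then every representation $f=f_1-f_2$ with convex $f_1,f_2$ satisfies
$$
\max\{1,\operatorname{Lip}f_1,\operatorname{Lip}f_2\}\ge\big(O(R)/C(L)\big)^{1/3}.
$$
For no $L>0$ can the exponent $1/3$ be increased, even for polyhedral $f$.}

\medskip
{\bf Proof.} The inequality restates Theorem 2. The functions of Theorem 1, with $M\to\infty$, give the last assertion. $\Box$
\medskip

The proof of Theorem 2 relies on the surface being two-dimensional. We make no claim about upper bounds for functions of three or more variables, or about the optimal dependence of the constants on $L$.

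\end{document}
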